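# A counting law for multi-shot system identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one experiment cannot identify a model, does counting equations tell us how many will? For an analytic system with $N$ unknown coefficients, let $\rho$ be the largest ratio of unknowns to equations per experiment over all subdictionaries. At least $\rho$ experiments are needed. We prove that $1+(\rho-1)\log N/\log\rho$ suffice. More precisely, for every bound on $\rho$ and every number of experiments, we find the exact size of the smallest dictionary that cannot be identified. The count is thus correct within a factor $1/\varepsilon$ whenever $\rho\ge N^{\varepsilon}$, which is false for smooth systems. For matrix families, we obtain a second exact threshold in terms of column spaces, which characterizes exterior multiplication.

*Keywords:* system identification | analytic systems | matrix recovery | experimental design | Kruskal–Katona theorem

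---

Can the number of experiments needed to identify a law be predicted from what a single experiment reveals? Boullé, Halikias, Otto, and Townsend [1, 2] proved that a fixed number of experiments identifies a linearly parameterized analytic system either almost surely or never. In the second case, they add experiments until the stacked recovery map has full rank. A count explains their Hankel example, where one probe gives $n$ equations for $2n-1$ unknowns. However, counting can mislead. It suggests that about $m/2$ products determine a symmetric $m\times m$ matrix, whereas $m$ are needed, because the relation $y^\top Ax=x^\top Ay$ makes any two experiments overlap. We ask how large such a discrepancy can be.

Several lines of work bear on this question. For analytic models with nonlinear parameters, a number of generic experiments linear in $N$ suffices [3, 4], but these bounds do not exploit experiments that supply many equations. Matrix recovery has been studied for particular structures [5], general linear families [6], and sparsity patterns, where a count over submatrices governs the cost [7]. In our setting, the greedy argument from covering theory [8] bounds the discrepancy by a factor of order $\log N$, without using analyticity.

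The closest results come from algebra. Extending arguments of Ådlandsvik and Nenashev, Taveira Blomenhofer and Casarotti [9] showed that $N/r+r$ general members of an equivariant irreducible family of $r$-dimensional subspaces span an irreducible $N$-dimensional representation. This matches the count up to a constant when $r\lesssim\sqrt N$. Atkinson and Lloyd [10] bounded the column space of a minimal matrix family that *one* product fails to determine, and the case of equality is known [11–13]. For several products, a bound of a different kind, in terms of minimal rank, holds for traceless Hermitian families [14]. Here we give exact thresholds for any number of experiments and any rank, with no symmetry assumption.

## Results

As in [1], consider a system

$$\sum_{i=1}^N c_i^*\,\mathcal D_i(u,f)=\mathcal D_0(u,f),\tag{1}$$

with analytic dictionary terms $\mathcal D_i:\mathcal U\times\mathcal F\to\mathcal V$ between Banach spaces and an analytic solution map $u=\mathcal G(f)$. The input space $\mathcal F$ has a Schauder basis. An experiment with input $f$ determines $c^*$ up to the kernel of

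$$L_f:\mathbb R^N\to\mathcal V,\qquad L_fa=\sum_{i=1}^N a_i\,\mathcal D_i(\mathcal G(f),f).$$

We assume that no nonzero $a$ lies in every kernel, which can be arranged by deleting redundant terms. We say that *$q$ experiments fail* if $\ker L_{f_1}\cap\dots\cap\ker L_{f_q}\ne0$ for all inputs $f_1,\dots,f_q$. Let $q^*$ be the least number that does not fail. By the zero-one law, $q^*$ independent nondegenerate Gaussian inputs identify $c^*$ almost surely.

We regard each subspace $W\subset\mathbb R^N$ as a subdictionary and define

$$r(W)=\max_{f\in\mathcal F}\dim L_fW,\qquad r=r(\mathbb R^N),\qquad \rho=\max_{W\neq0}\frac{\dim W}{r(W)}.$$

The *counting ratio* $\rho$ involves only single experiments. Clearly $q^*\ge\rho$, and $\rho=1$ exactly when one-shot recovery is possible.

The thresholds involve two counting functions. Order the $q$-element sets $F$ of positive integers by $\sum_{v\in F}2^v$ (the colexicographic order), and let $C_q(M)$ consist of the first $M$. Define

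$$g_q(M)=\#\{F\in C_q(M):1\notin F\},\qquad k_q(M)=\sum_{F\in C_q(M)}(\min F-1).$$

At $M=\binom nq$, these equal $\binom{n-1}q$ and $\binom n{q+1}$.

**Theorem 1 (Counting law for analytic systems).** *Let $q\ge1$ and $\lambda>1$.*

*i) The smallest $N$ for which some analytic system has $\rho\le\lambda$ and $q^*>q$ is*
$$\min\{M\ge1: M\le\lambda\, g_q(M)\}.$$
*If $\lambda=n/(n-q)$ for an integer $n>q$, this number is $\binom nq$.*

*ii) Every analytic system with $\rho>1$ satisfies*
$$\rho\le q^*\le\min\Big\{1+(\rho-1)\frac{\log N}{\log\rho},\ \ \rho+\frac{r-1}2\Big\}.\tag{2}$$

For example, 297 experiments identify every system with $\rho\le100$ and fewer than $\binom{300}3=4{,}455{,}100$ coefficients, and this is false at exactly that size. The greedy argument requires more than a thousand experiments in this range.

For a matrix family $A(a)=\sum a_iA_i$, we have $L_xa=A(a)x$, and there is a simpler count. Let $s(W)$ be the dimension of the span of all columns of the matrices $A(a)$ with $a\in W$, and put $\sigma=\max_{W\ne0}\dim W/s(W)$. Then $\sigma\le\rho\le q^*$.

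**Theorem 2 (Counting law for matrix families).** *Let $q\ge1$ and $\lambda>0$.*

*i) The smallest dimension of a matrix family with $\sigma\le\lambda$ and $q^*>q$ is*
$$\min\{M\ge1: M\le\lambda\, k_q(M)\}.$$

*ii) If $\lambda=(q+1)/(n-q)$ for an integer $n>q$, this number is $\binom nq$. Up to changes of bases and zero rows and columns, the only family attaining it is*
$$A(a):\mathbb R^n\to\Lambda^{q+1}\mathbb R^n,\qquad A(a)x=x\wedge a,\qquad a\in\Lambda^q\mathbb R^n.\tag{3}$$

Since $k_1(M)=\binom M2$, the case $q=1$ corresponds to the results of [10–13]. Both theorems rest on the following lemma, which converts a failure of many experiments into a shortage of equations in one.

**Lemma 1 (Failure forces a deficient subdictionary).** *If $q$ experiments fail, there is a subspace $W\ne0$ with $r(W)\le g_q(\dim W)$. For a matrix family, the same subspace satisfies $s(W)\le k_q(\dim W)$.*

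To prove Lemma 1, we choose undetermined directions $w(f_1,\dots,f_q)$ that depend analytically on the inputs, and let $W$ be their span. Although $W$ carries no multiplication, it behaves like the degree-$q$ part of a graded algebra, with freezing an input playing the role of multiplying by a linear form. The induction behind Green's hyperplane restriction theorem [15, 16] then shows that each experiment annihilates a large part of $W$. Truncations of Eq. (3) attain all the thresholds.

With enough symmetry, the first experiment determines $\rho$.

**Corollary 1.** *Suppose that a group acts irreducibly on $\mathbb R^N$ and preserves the function $W\mapsto r(W)$, as it does when it permutes the kernels of the maps $L_f$. Then $\rho=N/r$. Hence the rank of one Gaussian experiment almost surely determines every term in Eq. (2) other than $q^*$.*

## Discussion

Familiar systems are extremal. Each of the following has the smallest dictionary that Theorem 1 allows for its values of $\rho$ and $q^*$.

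| System | $N$ | $r$ | $\rho$ | $q^*$ |
|---|---|---|---|---|
| Symmetric $m\times m$ matrices | $\binom{m+1}2$ | $m$ | $(m+1)/2$ | $m$ |
| Free planar motion, force dictionary of degree $d$ | $\binom{d+2}2$ | $d+1$ | $(d+2)/2$ | $d+1$ |
| Exterior multiplication, Eq. (3) | $\binom nq$ | $\binom{n-1}q$ | $n/(n-q)$ | $q+1$ |

In the last row, fix $j=n-q$ and let $n\to\infty$. Then $q^*=1+j(\rho-1)$ and $\log N/\log\rho\to j$, so the first bound in Eq. (2) has the optimal constant. The factor of two caused by reciprocity in symmetric matrices is the case $j=2$ of a hierarchy: a discrepancy of about $j$ requires on the order of $\rho^j$ coefficients.

For matrix families with $\sigma\le1$, the column count raises no objection to one-shot recovery. By Theorem 2, the smallest such families needing $2,3,4,\dots$ probes have dimensions $3,10,35,\dots$, and each is unique. The first is the cross product in $\mathbb R^3$.

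For equivariant families, the second bound in Eq. (2) can also be extracted from the argument of [9], while the first goes beyond it. When $r=N^{2/3}$, the bound of [9] has order $N^{2/3}$ and the greedy bound has order $N^{1/3}\log N$, whereas Eq. (2) gives $3N^{1/3}$. The same improvement holds for the generic ranks of invariant varieties studied in [9].

Analyticity is essential, even for optimally designed inputs. If $N\le\rho^2$, then Eq. (2) gives $q^*<2\rho$. In contrast, there are $C^\infty$ systems with $N\le\rho^2$ and $q^*/\rho$ arbitrarily large.

In summary, single-experiment ranks control multi-shot identification, and the thresholds above describe exactly how well they do so. Our results concern noiseless data and give no bound on conditioning. We also leave open the efficient computation of $\rho$ without symmetry, and the classification of the extremal systems in Theorem 1.

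## Materials and Methods

Complete proofs are given in the Supporting Information. The only nonelementary result used for Theorems 1 and 2 is Lovász's form of the Kruskal–Katona theorem [17], stated in Section 1. Lemma S3 recasts Green's theorem [15], as strengthened by Caviglia [16], for analytic maps. We include its proof, which follows Green's induction, and a proof of his numerical step (Lemma S1). The differentiation in Eq. (S3) goes back to Flanders [18], and Eq. (3) is a classical source of matrix spaces of bounded rank [19].

---

# Supporting Information Text

A property is *generic* if it holds on an open dense set. The span of a collection of analytically varying vectors, when its dimension is bounded, has maximal dimension generically. Indeed, that condition is open, and it holds wherever a certain nonzero analytic minor does not vanish. For matrix families we write $S(W)=\sum_xL_xW$, so that $s(W)=\dim S(W)$.

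## 1. Colexicographic counts

Let $C=C_q(M)$. Both $g_q(M)$ and $M-g_q(M)$ are nondecreasing in $M$, and $g_q(M)<M$ for $M\ge1$. Delete the element $1$ wherever it occurs and lower all other elements by one. The members of $C$ avoiding $1$ then become $C_q(g_q(M))$, and for $q\ge2$ those containing $1$ become $C_{q-1}(M-g_q(M))$. Thus the iterate $g_q^{\circ t}(M)$ counts the members with $\min F>t$, and

$$k_q(M)=\sum_{t\ge1}g_q^{\circ t}(M).\tag{S1}$$

Let $C^+$ be the family of $(q+1)$-sets all of whose $q$-subsets lie in $C$. The last $q$-subset of a set $G$ is $G\setminus\{\min G\}$, so $G\in C^+$ exactly when this subset lies in $C$. Hence $|C^+|=k_q(M)$, and $F\cup\{1\}\in C^+$ for every $F\in C$ avoiding $1$.

**Lemma S1.** *Let $q\ge2$ and $0\le d<M$. If $d\le g_q(d)+g_{q-1}(M-d)$, then $d\le g_q(M)$.*

*Proof.* Put $e=g_q(M)+1\le M$. By monotonicity, it suffices to show that $e-g_q(e)>g_{q-1}(M-e)$.

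Form $C'$ from $C$ by adding the first set $F\notin C$ that avoids $1$ and removing the last member $H$ that contains $1$. For any family, let $\Delta$ be the number of members containing $2$ but not $1$, minus the number containing $1$ but not $2$. Lowering elements as above gives

$$e-g_q(e)-g_{q-1}(M-e)=\Delta(C')=\Delta(C)+\mathbf 1_{2\in F}+\mathbf 1_{2\notin H}.$$

For $T\subset\{3,4,\dots\}$, the set $T\cup\{2\}$ immediately follows $T\cup\{1\}$. If the last member of $C$ has the form $T\cup\{1\}$, then $\Delta(C)=-1$, $H=T\cup\{1\}$, and $F=T\cup\{2\}$. So $\Delta(C')=1$.

Otherwise $\Delta(C)=0$, and we are done unless $2\in H$. In that case write $H=\{1,\dots,t\}\cup T$, where $t\ge2$ and all elements of $T$ exceed $t+1$. The next $t$ sets are $(\{1,\dots,t+1\}\setminus\{i\})\cup T$ for $i=t,\dots,1$. The first contains $1$, so none of them lies in $C$. Therefore $F=\{2,\dots,t+1\}\cup T$, which contains $2$. ∎

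Lovász's theorem [17] states that if a family of $p$-sets has $\binom zp$ members, with $z\ge p$ real, then its members contain at least $\binom z{p-1}$ distinct $(p-1)$-sets. We need two standard consequences.

**Lemma S2.** *If $M=\binom xq$ with $x\ge q$ real, then*
$$g_q(M)\le\frac{x-q}{x}M,\qquad k_q(M)\le\frac{x-q}{q+1}M,$$
*with equality when $x$ is an integer.*

*Proof.* Each inequality is trivial if its left side vanishes. Otherwise write $g_q(M)=\binom zq$ with $z\ge q$. Each $(q-1)$-subset $T$ of a member avoiding $1$ gives a member $T\cup\{1\}$ of $C$. Hence $M\ge\binom zq+\binom z{q-1}=\binom{z+1}q$, so $z\le x-1$ and $g_q(M)\le\binom{x-1}q$.

Similarly, write $|C^+|=\binom z{q+1}$ with $z\ge q+1$. Then $M\ge\binom zq$, so $z\le x$ and $k_q(M)\le\binom x{q+1}$. For integer $x$, the family $C$ consists of all $q$-subsets of $\{1,\dots,x\}$, which gives equality. ∎

## 2. Hidden subspaces

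Let $W$ be a vector space of finite dimension $M$. Let $\Omega$ be a set of analytic maps $\mathcal F^q\to W$ that is closed under permuting the arguments and whose values span $W$. Define the slices

$$W_f=\operatorname{span}\{w(f,f_2,\dots,f_q):w\in\Omega,\ f_2,\dots,f_q\in\mathcal F\}.$$

**Lemma S3.** *For generic $f$, we have $\dim W/W_f\le g_q(M)$.*

*Proof.* We use induction on $q+M$. The case $M=0$ is trivial. If $M\ge1$, then $W_f\ne0$ generically. This settles $q=1$, since $g_1(M)=M-1$.

Let $q\ge2$. Let $d<M$ be the minimal codimension of a slice, which is the generic one, and fix $f$ attaining it. Composing $\Omega$ with the projection onto $W/W_f$ and applying induction gives, for generic $h$,

$$\dim W/(W_f+W_h)\le g_q(d).$$

The maps $w(f,\cdot)$ have $q-1$ arguments, form a set closed under permutations, and span $W_f$. Their slice at $h$ lies in $W_f\cap W_h$, because $\Omega$ is closed under exchanging the first two arguments. By induction, for generic $h$,

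$$\dim W_f/(W_f\cap W_h)\le g_{q-1}(M-d).$$

The two left sides add up to $\dim W/W_h\ge d$. Lemma S1 now gives $d\le g_q(M)$. ∎

We call a space $W$ of coefficients *$q$-hidden* if it admits such a set $\Omega$ with

$$L_{f_i}\,w(f_1,\dots,f_q)=0\qquad\text{for all }w\in\Omega,\ \text{all inputs, and all }i.\tag{S2}$$

The next statement does not require the dictionary to be free of redundancy.

**Proposition S4.** *If $W$ is $q$-hidden and has dimension $M$, then $r(W)\le g_q(M)$. If $L_f$ is linear in $f$, then also $s(W)\le k_q(M)$.*

*Proof.* Since $W_f\subset\ker L_f$, Lemma S3 gives the first claim.

Suppose that $L_f$ is linear in $f$. Differentiating $L_fw(f,f_2,\dots,f_q)=0$ with respect to $f$ in a direction $h$ gives $L_hw=-L_f\,\partial_hw$, where $\partial_hw\in W$. Therefore

$$L_hW_f\subset L_fW\qquad\text{for all }f,h.\tag{S3}$$

For inputs $f_1,f_2,\dots$, put

$$U_t=W_{f_1}+\dots+W_{f_t},\qquad Y_t=L_{f_1}W+\dots+L_{f_t}W,\qquad d_t=\dim W/U_t.$$

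Call the sequence *admissible* if $d_t\le g_q(d_{t-1})$ at every step, where $d_0=M$. By Lemma S3 applied to $W/U_t$, every admissible sequence can be extended by a generic input. Extend it until $d_T=0$. Then Eq. (S3) gives $S(W)=Y_T$.

Moreover, $L_{f_t}$ annihilates $W_{f_t}$ and maps $U_{t-1}$ into $Y_{t-1}$. It thus induces a surjection $W/U_t\to Y_t/Y_{t-1}$. By Eq. (S1),

$$s(W)=\sum_{t=1}^T\dim Y_t/Y_{t-1}\le\sum_{t=1}^T d_t\le\sum_{t\ge1}g_q^{\circ t}(M)=k_q(M).\tag{S4}$$

∎

*Proof of Lemma 1.* Let $\Omega$ be the set of all analytic maps $\mathcal F^q\to\mathbb R^N$ satisfying Eq. (S2). The span of their values is $q$-hidden, so it suffices to find one nonzero map.

Let $\mathbf L_{\mathbf f}:\mathbb R^N\to\mathcal V^q$ be the stacked recovery map, and let $R<N$ be its maximal rank, attained at $\mathbf f^0$. After reordering the coefficients, the Hahn–Banach theorem gives a bounded linear map $\Psi:\mathcal V^q\to\mathbb R^R$ such that the first $R$ columns of $\Psi\mathbf L_{\mathbf f^0}$ are independent. Let $w(\mathbf f)$ be the vector of signed $R\times R$ minors of the first $R+1$ columns of $\Psi\mathbf L_{\mathbf f}$, padded with zeros.

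Then $w$ is analytic, $w(\mathbf f^0)\ne0$, and $\Psi\mathbf L_{\mathbf f}w(\mathbf f)=0$. Near $\mathbf f^0$, both $\Psi\mathbf L_{\mathbf f}$ and $\mathbf L_{\mathbf f}$ have rank $R$, so their kernels agree. Thus $\mathbf L_{\mathbf f}w(\mathbf f)=0$ near $\mathbf f^0$, and hence everywhere by analyticity. ∎

For a matrix family, this construction gives a polynomial map $w$.

## 3. The thresholds

**A. Extremal families.** Fix $M\ge1$, and let $C=C_q(M)$ consist of subsets of $\{1,\dots,p\}$. Write $e_F$ for the standard basis of the exterior algebra of $\mathbb R^p$. Let $\pi$ and $\pi^+$ be the coordinate projections onto $V=\operatorname{span}\{e_F:F\in C\}$ and $\operatorname{span}\{e_G:G\in C^+\}$. Define

$$L_xa=A(a)x=\pi^+(x\wedge a),\qquad a\in V,\quad x\in\mathbb R^p.$$

The equation $A(c^*)f=u$ has the form of Eq. (1).

By the definition of $C^+$, we have $\pi^+(x\wedge\pi b)=\pi^+(x\wedge b)$ for every $b\in\Lambda^q\mathbb R^p$. Hence $w=\pi(x_1\wedge\dots\wedge x_q)$ satisfies Eq. (S2), and $V$ is $q$-hidden with $\Omega=\{\pm w\}$. Since $w\ne0$ on a dense set and injectivity is an open condition, $q$ experiments fail.

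The map $L_{e_1}$ sends the vectors $e_F$ with $1\notin F$ to distinct basis vectors. Together with Proposition S4, this gives $r(V)=g_q(M)$. Lemma S3 then shows that $\ker L_x=V_x$ for generic $x$. Also $s(V)=|C^+|=k_q(M)$.

Let $W\subset V$ have codimension $M'<M$. Applying Lemma S3 to $V/W$ gives, for generic $x$,

$$r(W)\ge\dim V/V_x-\dim V/(W+V_x)\ge g_q(M)-g_q(M').\tag{S5}$$

The quotient $V/W$ is $q$-hidden for the induced maps $V/W\to S(V)/S(W)$. Proposition S4 therefore gives

$$s(W)\ge k_q(M)-k_q(M').\tag{S6}$$

**B. Proof of Theorems 1i and 2i.** Suppose that $\rho\le\lambda$ and $q$ experiments fail. The subspace from Lemma 1 has dimension $M\le N$, with $M\le\lambda r(W)\le\lambda g_q(M)$. So $N$ is at least the stated minimum, which is finite by the equality case of Lemma S2.

Conversely, let $M$ be that minimum and take the family of Section 3A. By minimality, $\lambda g_q(M')\le M'$ for $0\le M'<M$. Eq. (S5) then gives

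$$\lambda r(W)\ge M-M'=\dim W$$

for every nonzero $W\subset V$. Thus the dictionary has no redundancy, $\rho\le\lambda$, and $q^*>q$. The same argument with $s$, $k_q$, and Eq. (S6) proves Theorem 2i.

Finally, write $M=\binom xq$. For $\lambda=n/(n-q)$, Lemma S2 shows that $M\le\lambda g_q(M)$ forces $x\ge n$ and holds at $x=n$. The same is true of $M\le\lambda k_q(M)$ for $\lambda=(q+1)/(n-q)$. Both minima therefore equal $\binom nq$. ∎

**C. Proof of Theorem 1ii.** Put $q=q^*-1\ge1$, take $W$ from Lemma 1, and write $M=\dim W=\binom{q+y}q$ with $y\ge0$. We have $g_q(M)\ge r(W)\ge1$. The first set avoiding $1$ has position $q+1$, so $y\ge1$. Lemma S2 gives

$$\rho\ge M/g_q(M)\ge\tau,\qquad\text{where }\tau=1+q/y.$$

By Bernoulli's inequality, $(1-\frac1{y+i})^y\ge\frac i{y+i}$. Hence

$$N\ge M=\prod_{i=1}^q\frac{y+i}i\ge\prod_{i=1}^q\Big(\frac{y+i}{y+i-1}\Big)^y=\tau^{\,q/(\tau-1)}.$$

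The function $\log\tau/(\tau-1)$ is decreasing, so $\log N\ge q\log\rho/(\rho-1)$. This is the first bound.

For the second, put $t=r(W)\le r$. Since $t\le g_q(M)$, the family $C^+$ has at least $t$ members. Each has $q+1$ subsets in $C$, and any two share at most one. Thus $M\ge t(q+1)-\binom t2$, and $\rho\ge M/t\ge q^*-(r-1)/2$. ∎

## 4. Uniqueness of the exterior family

We complete the proof of Theorem 2ii, identifying coefficient vectors with matrices acting on $\mathbb R^p$. Fix $j=n-q$. Call a matrix space $W$ *tight of order $q$* if it is $q$-hidden and

$$\dim W=\binom{q+j}q,\qquad s(W)=\binom{q+j}{q+1}.$$

Tightness of order $0$ means that $W$ is spanned by one matrix of rank $j$.

A family attaining the threshold is tight. Indeed, the $q$-hidden subspace from Lemma 1 satisfies $M\le\lambda s(W)\le\lambda k_q(M)$. So it is the whole family, and both inequalities are equalities.

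If $j=1$, then $s(W)=1$ and the family is spanned by $q+1$ independent row vectors, which is Eq. (3). We now assume that $j\ge2$ and that $W$ is tight of order $q\ge1$. Put $K_x=\{A\in W:Ax=0\}$, and call $x$ *good* if $\dim W_x$ is maximal. Good vectors form an open dense set.

**A. Kernels are tight.** Begin an admissible sequence with a good $x$ and a generic good $y$. Equality holds throughout Eq. (S4), so $\dim Y_t/Y_{t-1}=d_t=\binom{n-t}q$ for $t=1,2$.

The case $t=1$ gives $K_x=W_x$ and $\dim L_xW=\binom{n-1}q$. The case $t=2$ shows that $L_y$ induces an injection on $W/(K_x+K_y)$ modulo $L_xW$. Hence $L_xW\cap L_yW=L_yK_x$. The sequence $y,x$ has the same $d_1$ and $d_2$, so it is also admissible. It follows that

$$L_yK_x=L_xK_y.\tag{S7}$$

As $y$ ranges over a dense set, the spaces $K_y=W_y$ span $W$. Summing Eq. (S7) over $y$ gives $S(K_x)=L_xW$. Thus $\dim K_x=\binom{n-1}{q-1}$ and $s(K_x)=\binom{n-1}q$. Freezing the first argument in $\Omega$ shows that $K_x$ is tight of order $q-1$.

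By iteration, $K_{x_1}\cap\dots\cap K_{x_t}$ is tight of order $q-t$ for a dense set of tuples, for each $t\le q$. For $t=q$, it is spanned by a matrix of rank $j$.

**B. The undetermined direction is alternating.** Take a nonzero polynomial map $w$ with values in $W$ that satisfies Eq. (S2), and divide it by the greatest common divisor of its entries. On a dense set, $w$ spans $K_{x_1}\cap\dots\cap K_{x_q}$. There it has rank $j$, and every map in $\Omega$ is a pointwise multiple of it. By continuity, the values of $w$ span $W$. Define

$$B(x_0,x_1,\dots,x_q)=w(x_1,\dots,x_q)\,x_0.$$

The entries of $B$ are coprime. A nonconstant common factor would be homogeneous of degree $0$ or $1$ in $x_0$. In the first case, it would divide all entries of $w$. In the second, $w$ would have rank at most one everywhere, contrary to $j\ge2$.

Fix $i\ge1$, and obtain $B'$ from $B$ by exchanging $x_0$ and $x_i$. Apply Eq. (S7) to the intersection of the $K_{x_l}$ with $l\ne0,i$, which is tight of order one for a dense set of tuples. It shows that $B$ and $B'$ are parallel on a dense set, so they are proportional over the field of rational functions. Both have coprime entries, and therefore $B'$ is a nonzero constant multiple of $B$.

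Consequently, $B$ is linear in every argument. It vanishes when $x_0=x_i$, so it changes sign under each transposition $(0\ i)$. These generate all permutations. Hence $B$ and $w$ are multilinear and alternating.

**C. The input space has the right dimension.** Let $Z(W)$ be the common kernel of the matrices in $W$. We show by induction on $q$ that $\operatorname{codim}Z(W)\le q+j$. This is clear for $q=0$.

For $q\ge1$, fix a good $x$, and note that $x\in Z(K_x)$. Let $z\in Z(K_x)$ be close enough to $x$ to be good. Then $K_z\supset K_x$, and their dimensions agree, so $K_z=K_x$. For a dense set of $y_2,\dots,y_q$, both $w(z,y_2,\dots,y_q)$ and $w(x,y_2,\dots,y_q)$ lie on the line $K_x\cap K_{y_2}\cap\dots\cap K_{y_q}$. Also $B(x,\cdot)\not\equiv0$, because $L_xW\neq0$. Using alternation, we obtain

$$B(z,y_1,\dots,y_q)=\mu\,B(x,y_1,\dots,y_q),$$

where $\mu$ is a rational function independent of $y_1$. Alternation also makes $\mu$ symmetric in $y_1,\dots,y_q$, so it is constant. Hence $z-\mu x\in Z(W)$. Such vectors $z$ span $Z(K_x)$, so $Z(K_x)\subset Z(W)+\mathbb Rx$. The induction hypothesis for $K_x$ gives the claim.

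Finally, put $E=\mathbb R^p/Z(W)$, so that $\dim E\le n$. The map $B$ vanishes when any argument lies in $Z(W)$. Thus $w$ and $B$ induce surjections $\Lambda^qE\to W$ and $\Lambda^{q+1}E\to S(W)$ satisfying $w(a)x=B(x\wedge a)$. Comparing dimensions shows that $\dim E=n$ and that both maps are bijective. This identifies $W$ with Eq. (3). ∎

## 5. Examples

**A. Proof of Corollary 1.** Evaluating at a generic input gives

$$r(W+W')+r(W\cap W')\le r(W)+r(W').$$

So the function $\delta(W)=\rho\,r(W)-\dim W$ is nonnegative and submodular, and its zero set is closed under sums. The largest member of that set is nonzero and invariant under the group. By irreducibility it is $\mathbb R^N$, and hence $\rho=N/r$. A Gaussian input has rank $r$ almost surely, because a nonzero analytic function on $\mathcal F$ has a Gaussian-null zero set [2, Theorem 2.4]. ∎

**B. The systems in the table.** The group $GL_m$ acts irreducibly on symmetric matrices by congruence and permutes the kernels, so $\rho=N/r=(m+1)/2$. Any $m-1$ probes miss $vv^\top$ for a nonzero $v$ orthogonal to them, so $q^*=m$.

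For the second row, consider a free particle $u(t)=u_0+tv_0$ in the plane, with input $(u_0,v_0)$. We fit $\ddot u_1=P(u)$ with $\deg P\le d$, so that $L_f$ restricts $P$ to a line. Any $d$ lines lie in the zero set of a nonzero $P$, while $d+1$ distinct lines do not. Hence $q^*=d+1$. After homogenization, $r(W)$ is the rank of restriction to a generic projective line. It is invariant under the irreducible action of $GL_3$, so $\rho=N/r$.

For Eq. (3), Section 3 gives $\rho=n/(n-q)$ and $q^*>q$. No nonzero $q$-vector is annihilated by $q+1$ independent vectors, so $q^*=q+1$.

**C. Generic ranks.** The proofs of Eq. (2) and of $\rho=N/r$ remain valid for complex scalars and for inputs in a connected open set. Let $X$ be an irreducible invariant cone of dimension $0<r<N$ in an irreducible complex representation $E$ of dimension $N$. Take a local parameterization $\phi$ of its smooth part, and set $L_fa=a\circ d\phi(f)$ for $a\in E^*$.

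The cone spans $E$, so there is no redundancy. The number $r(W)$ is a generic rank on $X$, so it is invariant. Terracini's lemma states that a secant variety has the dimension of the span of the corresponding number of general tangent spaces. Hence $q^*$ is the generic $X$-rank, and it satisfies Eq. (2) with $\rho=N/r$.

**D. Smooth systems.** We adapt the standard integrality-gap example for set cover [20]. Let $t=2^m$, and index the coefficients by $\{1,\dots,t\}\times(\mathbb F_2^m\setminus\{0\})$. For $\xi\in\mathbb F_2^m$, let $P_{i,\xi}$ be the coordinate projection onto $\{(i,v):\xi\cdot v=1\}$. Choose nonzero smooth functions $b_{i,\xi}$ on $\mathbb R$ with disjoint supports, and set

$$L_f=\sum_{i,\xi}b_{i,\xi}(f)P_{i,\xi}.$$

The projections average to $I/(2t)$. If $\Pi$ is the orthogonal projection onto $W$, then $\dim P_{i,\xi}W\ge\operatorname{tr}(\Pi P_{i,\xi}\Pi)$. Averaging gives $\rho\le2t$. We also have $\rho\ge N/r\ge t$, so $N<t^2\le\rho^2$.

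Identification requires that, for each $i$, the vectors $\xi$ used span $\mathbb F_2^m$. Therefore $q^*=tm\ge m\rho/2$, and $q^*/\rho\to\infty$ as $m\to\infty$.
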